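\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\EP}{\mathbb{E}_{\Pi}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\one}{\mathbf{1}}

\title{\bf Mistaking Noise for Volatility:\\ The Robustness Cost of Dynamic Shrinkage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much Gaussian scale contamination the Adaptive Stochastic Volatility (ASV) model of Cho and Matteson can tolerate. We consider first differences, no nugget, and a bounded, slowly varying true log-variance. Suppose that a small fixed fraction of the errors have their variance multiplied by $s^2>1$. If $s^2<3/2$, every global-local prior that satisfies a prior mass condition is consistent, however its scales depend on one another. This constant cannot be improved: if $s^2>3/2$, every Dynamic Shrinkage Process whose level is learned and whose persistence has positive prior density near one is inconsistent. The default ASV prior therefore has the lowest threshold in the class. Confining the persistence of the dynamic horseshoe to $[0,\bar\phi]$, with $\bar\phi<1$, raises the threshold to exactly $(7-3\bar\phi)/2$, which exceeds $2$ however close $\bar\phi$ is to one. The default prior is also inconsistent for all errors with a bounded density and finite kurtosis above $4$. Finally, replacing the log chi-square observation density by any finite Gaussian mixture makes ASV inconsistent even for Gaussian errors, at every fixed learning rate.
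\end{abstract}

\section{Introduction}\label{sec:intro}
A volatility model must decide whether a large observation reflects a change in variance or an unusual error. In parametric models such as GARCH, the error distribution has little bearing on consistency, because the Gaussian quasi-likelihood identifies the variance parameters under weak conditions \citep{bw}. In Stochastic Volatility (SV) models it matters more, and heavy-tailed errors are known to be partly absorbed into the latent variance \citep{jpr}.

The Adaptive Stochastic Volatility (ASV) model of \citet{asv} makes this question acute. It places the Dynamic Shrinkage Process (DSP) of \citet{dsp} on the increments of the log-variance, so that the variance may jump at any time. \citet{asv} show that the dynamic horseshoe with persistence $1/2$ obeys marginal bounds of the same form as the horseshoe. They also report that ASV is highly robust to misspecification. Their simulations vary the volatility dynamics and keep the errors Gaussian. We ask how far this robustness extends to the errors.

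Existing theory does not answer this question. Results for dependent shrinkage priors concern shrinkage profiles and posterior propriety \citep{dsp,graph}. Contraction rates for horseshoe series priors assume a correct likelihood \citep{ace}, and posterior robustness in the sense of \citet{his} concerns outliers that diverge in a fixed sample. Misspecified posteriors can be inconsistent, as \citet{gl} prove for a constructed classification problem and \citet{gvo} show empirically for regression. General positive results rely on entropy bounds \citep{kv} or on the central condition, which for an untempered posterior requires expected likelihood ratios to be at most one \citep{gm}. Neither is available here. The ASV prior gives non-vanishing mass to rough paths, whose entropy is proportional to the sample size, and the slightest contamination makes some expected likelihood ratios infinite.

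We prove matching positive and negative results. The positive result allows an arbitrary joint law for the scales of the increments. Under a prior mass condition, every such prior tolerates a small amount of contamination with variance ratio below $3/2$. The negative result shows that a DSP whose persistence may approach one tolerates no ratio above $3/2$, whatever its innovation parameters. We also compute the threshold of the dynamic horseshoe when its persistence is nonnegative and capped below one. It does not tend to $3/2$ as the cap is lifted, so the loss of robustness cannot be inferred from the thresholds at fixed values of the persistence.

The proofs borrow from the theory of disordered polymers. The lower bound adapts the rare-stretch strategy of \citet{bg}. The upper bound uses fractional moments, following \citet{toninelli}, and a data-dependent penalty in the spirit of \citet{dglt}, with complexity weights as in \citet{bbm}. In the polymer models, the exponent $2/3$ comes from a given renewal law with tail $n^{-3/2}$. Here there is no renewal structure and the hyperparameters are learned. The main new steps are bounds that hold for every sequence of scales, and a construction near the unit root that attains them.

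Section~\ref{sec:model} defines the priors and the notion of consistency. Section~\ref{sec:robust} presents the thresholds, and Section~\ref{sec:mixture} treats the Gaussian mixture approximation used to fit ASV. Complete proofs are in Appendix~\ref{app}.

\section{Methodology}\label{sec:model}
\subsection{Stochastic Volatility with Global-Local Shrinkage}
The working model for $y_1,\ldots,y_T$ is
\begin{equation}\label{eq:model}
\begin{aligned}
&y_t=\exp\{h_t/2\}\epsilon_t, &&[\epsilon_t]\stackrel{iid}{\sim}N(0,1),\\
&[\Delta h_t\mid\sigma_1,\ldots,\sigma_T]\stackrel{ind}{\sim}N(0,\sigma_t^2), &&h_0=0.
\end{aligned}
\end{equation}
By a \emph{global-local prior} $\Pi$ we mean \eqref{eq:model} with any joint probability law for $(\sigma_1,\ldots,\sigma_T)$. This law may depend on $T$, but not on the data. Gaussian random walks, the Bayesian LASSO, the horseshoe and Gaussian spike-and-slab priors on the increments are all included.

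\subsection{Dynamic Shrinkage Processes and their Hyperpriors}
Under a DSP, $v_t:=\log\sigma_t^2$ satisfies
\[
v_t=\mu+\phi(v_{t-1}-\mu)+\eta_t,\qquad v_0=\mu,\qquad [\eta_t]\stackrel{iid}{\sim}Z(a,b,0,1),
\]
where the $Z$ density is proportional to $e^{az}(1+e^z)^{-a-b}$. We take $\mu$ and $\phi\in(-1,1)$ to be independent, with laws that do not depend on $T$, and we assume that $\mu$ has support $\mathbb R$. A \emph{DSP prior} is one of the following two types, each with an associated number $p$.
\begin{itemize}
\item \emph{Unrestricted.} Here $a,b>0$ are arbitrary and $\phi$ has a positive density on some interval $(\phi_0,1)$. We set $p=3/2$.
\item \emph{Capped.} Here $a=b=1/2$, and the support of $\phi$ lies in $[0,\bar\phi]$ and contains $\bar\phi<1$. We set $p=(7-3\bar\phi)/2$.
\end{itemize}
The default prior of \citet{asv}, ASV-DHS, has $(\phi+1)/2\sim\mathrm{Beta}(10,2)$ and is unrestricted. Their static horseshoe prior, ASV-HS, is capped with $\bar\phi=0$.

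\subsection{The Data-Generating Process and Consistency}
The data are $y_t=\exp\{h_t^0/2\}\epsilon_t$. Throughout, the true errors are i.i.d.\ with a bounded density, $\E\epsilon^2=1$ and $\E\epsilon^4<\infty$. The deterministic path $h^0$ may depend on $T$, and satisfies
\[
\max_t|h_t^0|=O(1),\qquad \sum_{t=2}^T|\Delta h_t^0|=o(T).
\]
This covers constant paths, piecewise Lipschitz functions of $t/T$, and bounded step functions with $o(T)$ breaks. We write $\PP$ and $\E$ for the law of the data and $\EP$ for prior expectation. The posterior has density proportional to $\prod_tR_t(h_t-h_t^0)$ with respect to $\Pi$, where
\begin{equation}\label{eq:lr}
R_t(x):=e^{\ell_t(x)},\qquad \ell_t(x):=-x/2+(1-e^{-x})\epsilon_t^2/2.
\end{equation}

Let $\rho(x):=\min(x^2,1)$ and $\mathcal L(h,h'):=T^{-1}\sum_t\rho(h_t-h_t')$. The posterior is \emph{consistent} if $\Pi\{\mathcal L(h,h^0)>\delta\mid y\}\to0$ in probability for every $\delta>0$. We use \emph{inconsistent} in a strong sense: for every constant $x_0$ there is a $\delta>0$ such that
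\[
\Pi\{\mathcal L(h,h^0+x_0)\le\delta\mid y\}\to0\quad\text{in probability}.
\]
An inconsistent posterior is thus wrong at a positive fraction of times, and no constant bias correction repairs it. Finally, $\Pi$ \emph{supports} $h^0$ if $\Pi(\max_t|h_t-h_t^0|\le\delta)\ge e^{-o(T)}$ for every $\delta>0$.

\section{Robustness and its Limits}\label{sec:robust}
We begin with the lower bound.

\begin{theorem}\label{th:lower}
Every DSP prior supports $h^0$. Its posterior is inconsistent in each of the following cases:
\begin{enumerate}
\item[(i)] $\E\exp\{\epsilon^2/(2s^2)\}=\infty$ for some $s^2>p$;
\item[(ii)] the prior is unrestricted and $\E R_1(x)^{2/3}>1$ for some $x$.
\end{enumerate}
The inequality in (ii) holds for some $x$ whenever $\E\epsilon^4>4$.
\end{theorem}
\begin{proof}
We construct paths that leave $h^0$ briefly, once in each long block, and whose likelihood gain exceeds their prior cost. See Appendix~\ref{app:lower}.
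\end{proof}

Part (i) covers standardized Laplace errors and Student $t$ errors with any number of degrees of freedom above four. Part (ii) needs no extreme observations and applies to bounded errors.

The following informal count explains $p$. The largest error in a block of length $n$ offers a likelihood ratio of about $n^{s^2}$ to a path with a spike at that time. The path must then return to within $n^{-1/2}$ of the truth, which costs a factor $n^{-1/2}$. For fixed $\phi$, keeping the rest of the block quiet requires $\tau:=e^{\mu/2}\approx n^{-3/2}$. The jump up costs $\tau$ and the jump down costs $\tau^{1-\phi}$, for a total of $n^{-(7-3\phi)/2}$. When $1-\phi\approx(\log n)^{-3/2}$, the process $v_t$ can instead climb slowly to the required level at a cost of about $n^{-1}$. It then stays there long enough to make the second jump almost free, and the total is $n^{-3/2}$.

The next theorem shows that, near the Gaussian law, no other set of paths does better. It also shows that no dependence between the scales can push the threshold below $3/2$.

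\begin{theorem}\label{th:upper}
Let $\Pi$ be any global-local prior that supports $h^0$, with $p=3/2$, or a capped DSP prior, with $p=(7-3\bar\phi)/2$. For every $s^2\in(1,p)$ and $C_0<\infty$ there is a $\delta_*>0$, depending only on $(p,s^2,C_0)$, such that the posterior is consistent whenever the error density is at most $C_0$ and
\[
\E\exp\{\epsilon^2/(2s^2)\}\le C_0,\qquad \sup_x|\PP(\epsilon\le x)-\Phi(x)|\le\delta_*,
\]
where $\Phi$ is the standard normal distribution function.
\end{theorem}
\begin{proof}
Ordinary observations are controlled by tests on a partition determined by the scales. Extreme observations are controlled by a fractional moment and a bound on the time between excursions. See Appendix~\ref{app:upper}.
\end{proof}

The two theorems meet in the contamination model of \citet{tukey}. For $s^2>1$, let $P_{w,s}$ be the law $(1-w)N(0,1)+wN(0,s^2)$, rescaled to unit variance.

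\begin{corollary}\label{cor}
Let the errors have law $P_{w,s}$, where $w>0$ is fixed and sufficiently small in terms of $s^2$ and $p$. If $s^2<3/2$, every global-local prior that supports $h^0$ is consistent. A DSP prior is consistent if $s^2<p$ and inconsistent if $s^2>p$.
\end{corollary}
\begin{proof}
If $s^2<p$, apply Theorem~\ref{th:upper} with some $s_1^2\in(s^2,p)$. The density and moment bounds hold uniformly in $w$, and $P_{w,s}\to N(0,1)$ as $w\to0$. If $s^2>p$, the wide component has variance $s^2/(1-w+ws^2)>p$ for small $w$, and Theorem~\ref{th:lower}(i) applies.
\end{proof}

\begin{table}[ht]
\centering
\begin{tabular}{lc}
\toprule
Prior & Threshold for $s^2$\\
\midrule
Horseshoe, $\phi=0$ (ASV-HS) & $7/2$\\
Dynamic horseshoe, $\phi=1/2$ & $11/4$\\
Dynamic horseshoe capped at $\bar\phi<1$ & $(7-3\bar\phi)/2$\\
Unrestricted DSP, any $a,b$ (includes ASV-DHS) & $3/2$\\
Any global-local prior that supports $h^0$ & at least $3/2$\\
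\bottomrule
\end{tabular}
\caption{Critical variance ratios for a small fraction of contaminated errors.}\label{tab}
\end{table}

Table~\ref{tab} collects the thresholds. As an example, take $s^2=2$. By Theorem~\ref{th:lower}(i), ASV-DHS is inconsistent for every $w\in(0,1/3)$, even when the true volatility is constant. If its prior on $\phi$ is truncated to $[0,0.99]$, it is consistent for all sufficiently small $w$.

\section{Bayesian Inference via Gaussian Mixtures}\label{sec:mixture}
For computation, \citet{asv} write $\log y_t^2=h_t+\log\epsilon_t^2$ and replace the density of $\log\epsilon_t^2$ by a Gaussian mixture $g$ \citep{ksc,omori}. This introduces misspecification even when \eqref{eq:model} has the correct errors. Consider the quasi-posterior proportional to
\begin{equation}\label{eq:quasi}
\prod_{t=1}^Tg(\log y_t^2-h_t)^{r}\,d\Pi(h).
\end{equation}
The learning rate $r=1$ gives the usual approximation. Taking $r<1$ is a standard remedy for misspecification \citep{gvo}.

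\begin{theorem}\label{th:mixture}
Let the errors be exactly $N(0,1)$. For every DSP prior, every finite Gaussian mixture density $g$ and every fixed $r>0$, the quasi-posterior \eqref{eq:quasi} is inconsistent. The exact posterior is consistent.
\end{theorem}
\begin{proof}
The left tail of $g$ is Gaussian, whereas that of $\log\epsilon^2$ is exponential. Observations near zero therefore pay for downward spikes. See Appendix~\ref{app:mixture}.
\end{proof}

No fixed number of components restores consistency. Theorem~\ref{th:mixture} concerns the approximation in the observation equation. The sampler of \citet{asv} uses the mixture a second time to update $v_t$, and we do not analyze that step.

\section{Conclusion}
Among global-local priors on first differences that support the truth, the lowest possible contamination threshold is $3/2$, and the DSP with unrestricted persistence attains it. Confining the persistence of the dynamic horseshoe to $[0,\bar\phi]$ raises the threshold above $2$. Such a cap does not protect against Student $t$ errors or against a fixed mixture approximation.

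These results are asymptotic and concern the posterior distribution, not its mean. The limiting error may be very small, particularly for an accurate mixture, so they do not contradict the simulations of \citet{asv}. We do not claim that the kurtosis bound $4$ is sharp. The boundary case $s^2=p$, higher-order differences and the nugget model are not treated here.

\begin{thebibliography}{99}\small
\bibitem[Agapiou et~al.(2025)]{ace} S. Agapiou, I. Castillo and P. Egels. Heavy-tailed and horseshoe priors for regression and sparse Besov rates. arXiv:2505.15543, 2025.
\bibitem[Barron et~al.(1999)]{bbm} A. Barron, L. Birg\'e and P. Massart. Risk bounds for model selection via penalization. \emph{Probab. Theory Related Fields}, 113:301--413, 1999.
\bibitem[Bodineau and Giacomin(2004)]{bg} T. Bodineau and G. Giacomin. On the localization transition of random copolymers near selective interfaces. \emph{J. Stat. Phys.}, 117:801--818, 2004.
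\bibitem[Bollerslev and Wooldridge(1992)]{bw} T. Bollerslev and J. M. Wooldridge. Quasi-maximum likelihood estimation and inference in dynamic models with time-varying covariances. \emph{Econometric Rev.}, 11:143--172, 1992.
\bibitem[Cho and Matteson(2024)]{asv} J. B. Cho and D. S. Matteson. Smoothing variances across time: Adaptive stochastic volatility. arXiv:2408.11315, 2024.
\bibitem[Derrida et~al.(2009)]{dglt} B. Derrida, G. Giacomin, H. Lacoin and F. L. Toninelli. Fractional moment bounds and disorder relevance for pinning models. \emph{Comm. Math. Phys.}, 287:867--887, 2009.
\bibitem[Gr\"unwald and Langford(2007)]{gl} P. Gr\"unwald and J. Langford. Suboptimal behavior of Bayes and MDL in classification under misspecification. \emph{Mach. Learn.}, 66:119--149, 2007.
\bibitem[Gr\"unwald and Mehta(2020)]{gm} P. Gr\"unwald and N. Mehta. Fast rates for general unbounded loss functions: From ERM to generalized Bayes. \emph{J. Mach. Learn. Res.}, 21(56), 2020.
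\bibitem[Gr\"unwald and van Ommen(2017)]{gvo} P. Gr\"unwald and T. van Ommen. Inconsistency of Bayesian inference for misspecified linear models, and a proposal for repairing it. \emph{Bayesian Anal.}, 12:1069--1103, 2017.
\bibitem[Hamura et~al.(2023)]{his} Y. Hamura, K. Irie and S. Sugasawa. Posterior robustness with milder conditions: Contamination models revisited. arXiv:2303.00281, 2023.
\bibitem[Jacquier et~al.(2004)]{jpr} E. Jacquier, N. G. Polson and P. E. Rossi. Bayesian analysis of stochastic volatility models with fat-tails and correlated errors. \emph{J. Econometrics}, 122:185--212, 2004.
\bibitem[Kim et~al.(1998)]{ksc} S. Kim, N. Shephard and S. Chib. Stochastic volatility: Likelihood inference and comparison with ARCH models. \emph{Rev. Econ. Stud.}, 65:361--393, 1998.
\bibitem[Kleijn and van der Vaart(2006)]{kv} B. J. K. Kleijn and A. W. van der Vaart. Misspecification in infinite-dimensional Bayesian statistics. \emph{Ann. Statist.}, 34:837--877, 2006.
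\bibitem[Kowal et~al.(2019)]{dsp} D. R. Kowal, D. S. Matteson and D. Ruppert. Dynamic shrinkage processes. \emph{J. R. Stat. Soc. B}, 81:781--804, 2019.
\bibitem[Mascaretti and Kowal(2026)]{graph} A. Mascaretti and D. R. Kowal. Graph-dependent shrinkage priors for Bayesian trend filtering. arXiv:2608.23802, 2026.
\bibitem[Omori et~al.(2007)]{omori} Y. Omori, S. Chib, N. Shephard and J. Nakajima. Stochastic volatility with leverage: Fast and efficient likelihood inference. \emph{J. Econometrics}, 140:425--449, 2007.
\bibitem[Toninelli(2008)]{toninelli} F. L. Toninelli. Disordered pinning models and copolymers: Beyond annealed bounds. \emph{Ann. Appl. Probab.}, 18:1569--1587, 2008.
\bibitem[Tukey(1960)]{tukey} J. W. Tukey. A survey of sampling from contaminated distributions. In \emph{Contributions to Probability and Statistics}. Stanford University Press, 1960.
\end{thebibliography}

\appendix
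\section{Proofs of Theorems}\label{app}
The positive constants $c,C$ may change from line to line. We first replace the truth by a step function. Put $e_T:=T^{-1/2}(1+\sum_{t\ge2}|\Delta h_t^0|)^{1/2}\to0$. Hold a step function at the current value of $h^0$, reset it whenever the two differ by more than $e_T$, and finally subtract $e_T$. The result $\tilde h$ is bounded and satisfies $0\le h_t^0-\tilde h_t\le2e_T$. Its intervals of constancy are called \emph{segments}. There are at most $1+Te_T=o(T)$ of them, so by concavity their lengths $N$ satisfy
\begin{equation}\label{eq:seg}
\sum_{\text{segments}}\log(2N)=o(T).
\end{equation}
We write $d_t:=h_t-\tilde h_t$. Within a segment, $\Delta d_t=\Delta h_t$.

\subsection{Theorem 1}\label{app:lower}
Replacing $\mu$ by $\mu+\EP\eta/(1-\phi)$, we may assume that the innovations are centered. This changes only the initial value of $z_t:=v_t-\mu$.

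Consider a block of times $1,\ldots,n$, and put $L:=\log n$ and $W:=L^{4/5}$. Let $t_0\in[n/4,n/2]$ and $t_1:=t_0+m$, where
\begin{equation}\label{eq:m}
1\le m=O(L)\ \text{ for an unrestricted prior},\qquad m=1\ \text{ for a capped prior}.
\end{equation}
Define the window $\mathcal W:=\{t:|t-t_0|\le L^2\}$. Let $\mathcal S$ be the event that
\[
v_{t_0},v_{t_1}\in[0,2W],\qquad v_t\le-W\text{ elsewhere in }\mathcal W,\qquad\sum_{t\notin\mathcal W}\sigma_t\le n^{-1/2},\qquad|z_n|\le W.
\]

\begin{lemma}\label{lem:scale}
Fix $\delta>0$. For all large $n$ there is a compact set $\Theta_n$ of positive prior mass such that $\Pi(\mathcal S\mid\mu,\phi,z_0)\ge n^{-p+1/2-\delta}$, uniformly in $(\mu,\phi)\in\Theta_n$, $|z_0|\le W$ and $t_0$.
\end{lemma}
\begin{proof}
It suffices to obtain the exponent $-p+1/2-O(\delta)$ for small $\delta$.

\emph{Unrestricted priors.} Let $\psi(u):=\log\EP e^{u\eta}$, which is smooth and convex near $0$, with $\psi'(0)=0$. For $1-\phi\in[L^{-3/2},2L^{-3/2}]$, define $S$, $\theta>0$ and $M$ by
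\[
S^2:=\frac{\psi''(0)}{1-\phi^2},\qquad\frac{\theta^2S^2}{2}=(1+2\delta)L,\qquad M:=\sum_{i\ge0}\phi^i\psi'(\theta\phi^i).
\]
Then $S^2\asymp L^{3/2}$, $\theta\asymp L^{-1/4}$ and $M\sim\theta S^2\asymp L^{5/4}$. Let $\Theta_n$ consist of these $\phi$ with $\mu\in[-M-2W-1,-M-2W]$.

Let $\widetilde\Pi$ tilt the law of $\eta_j$ by $\exp\{\theta\phi^{t_0-j}\eta_j\}$ for $1\le j\le t_0$. Write $z_t=\phi^tz_0+f_t+\tilde z_t$, where $f_t$ is deterministic and $\tilde z_t$ is centered under $\widetilde\Pi$. Explicitly,
\[
f_t=\sum_{j=1}^{\min(t,t_0)}\phi^{t-j}\psi'(\theta\phi^{t_0-j}),\qquad 0\le f_t\le M\min(1,2\phi^{|t-t_0|}).
\]
Hence $f_t=o(1)$ outside $\mathcal W$. Also $f_{t_0}=M-o(1)$ and $f_{t_1}=\phi^mf_{t_0}=M-O(L^{3/4})$.

For $|u|\le2\theta$, the log moment generating function of $\tilde z_t$ at $u$ is at most $(1+o(1))u^2S^2/2$. Therefore
\[
\widetilde\Pi(|\tilde z_t|>x)\le2\exp\{-(1-o(1))x^2/(2S^2)\},\qquad0\le x\le M.
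\]
Apply this at all $n$ times with $x^2=2(1+\delta)LS^2$, so that $x\le(1-c)M$ with $c=c(\delta)>0$. Apply it also at the $O(L^2)$ times in $\mathcal W\cup\{n\}$ with $x=W/2$, noting that $W^2/S^2\asymp L^{1/10}$. With $\widetilde\Pi$-probability $1-o(1)$, none of these levels is exceeded. On that event, $v_t\le-3L$ outside $\mathcal W$, $v_t\le-W$ in $\mathcal W$, $v_{t_0},v_{t_1}\ge-3W$ and $|z_n|\le W$. Moreover, on the same event,
\[
\log\frac{d\Pi}{d\widetilde\Pi}=-\theta(f_{t_0}+\tilde z_{t_0})+\sum_{j=1}^{t_0}\psi(\theta\phi^{t_0-j})\ge-(1+2\delta+o(1))L.
\]
The event thus has prior probability at least $n^{-1-2\delta-o(1)}$. Adding $3W$ to $v_{t_0}$ and $v_{t_1}$ translates it into $\mathcal S$. This changes at most four innovations, each by $O(W)$. The logarithm of the $Z$ density is Lipschitz, so the cost is a factor $e^{-O(W)}=n^{-o(1)}$.

\emph{Capped priors.} Let $\Theta_n$ be given by $\max(0,\bar\phi-\delta)\le\phi\le\bar\phi$ and $\mu+(3+2\delta)L\in[-1,0]$. For $|\nu|<1$ we have $\EP e^{\nu\eta/2}=\sec(\pi\nu/2)$, so $\EP e^{\nu z_t/2}\le C_\nu e^{\phi^tW/2}$. Consequently, with probability $1-o(1)$,
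\[
|z_t|\le W/2\ \text{ on }\mathcal W\cup\{n\},\qquad\sum_te^{z_t/2}\le n^{1+\delta}/2.
\]
For the second bound, apply Markov's inequality to $(\sum_te^{z_t/2})^\nu\le\sum_te^{\nu z_t/2}$ with $(1+\delta)^{-1}<\nu<1$.

Now add $B:=|\mu|+W$ to $\eta_{t_0}$ and $(1-\phi)B$ to $\eta_{t_1}$. This raises $v_{t_0}$ and $v_{t_1}$ by $B$. It raises each later $v_t$ by $\phi^{t-t_1}B$, which is at most $\bar\phi B$ and is $o(1)$ outside $\mathcal W$. The translated event lies in $\mathcal S$. The log-density of $\eta$ is $\frac12$-Lipschitz, so the cost is at worst $e^{-(2-\phi)B/2}\ge n^{-3(2-\bar\phi)/2-O(\delta)}$. Finally, $3(2-\bar\phi)/2=p-1/2$.
\end{proof}

We state the next step for a general working likelihood, so that it also yields Theorem~\ref{th:mixture}. Let $\ell_t$ be i.i.d.\ random $C^2$ functions with $\ell_t(0)=0$, and put $D_t(A):=\sup_{|u|\le A}(|\ell_t'(u)|+|\ell_t''(u)|)$. Assume that, for all $u$ and $A$,
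\begin{equation}\label{eq:reg}
\E\ell_1(u)\le0,\qquad\E\sup_{u'}\ell_1(u')<\infty,\qquad\E\ell_1'(0)^2<\infty,\qquad\E D_1(A)<\infty.
\end{equation}
These conditions imply $\E\ell_1'(0)=0$.

\begin{lemma}\label{lem:block}
A DSP prior supports $h^0$. Suppose further that \eqref{eq:reg} holds, and that there are $x\in\mathbb R$, $q>p$ and $\omega>0$ such that, for infinitely many $n$ and some $m$ as in \eqref{eq:m},
\begin{equation}\label{eq:fav}
\PP\Big(\sum_{t=1}^m\ell_t(x)\ge qL,\ \sum_{t=1}^mD_t\le L^3\Big)\ge n^{-1+\omega},\qquad D_t:=D_t(|x|+1).
\end{equation}
Then the posterior proportional to $\exp\{\sum_t\ell_t(h_t-h_t^0)\}\,d\Pi$ is inconsistent.
\end{lemma}
\begin{proof}
\emph{One block.} Suppose that $\tilde h$ is constant on $0,\ldots,n$ and $|d_0|\le n^{-1/2}$. Condition on scales in $\mathcal S$. By Markov's inequality, with probability at least $1/2$,
\[
\sum_{t\notin\mathcal W}|\Delta d_t|\le4n^{-1/2},\qquad\sum_{t\in\mathcal W\setminus\{t_0,t_1\}}|\Delta d_t|\le L^{-5}.
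\]
Given these increments, require $|\Delta d_{t_0}-x|\le L^{-5}$. Then require $\Delta d_{t_1}$ to lie in the interval of length $2n^{-1/2}$ that makes $|d_n|\le n^{-1/2}$. Both increments have density at least $ce^{-W}$ on $[-|x|-1,|x|+1]$. By Lemma~\ref{lem:scale}, the resulting event $\mathcal T(t_0,x)\subset\mathcal S$ has probability at least $n^{-p-2\delta}$. It starts and ends in the set $\{|d|\le n^{-1/2},|z|\le W\}$, so such events can be concatenated.

On $\mathcal T(t_0,x)$, the path is within $3L^{-5}$ of $x\one\{t_0\le t<t_1\}$ throughout $\mathcal W$. On each side of $\mathcal W$, its absolute value and its total variation are at most $5n^{-1/2}$. Taylor's formula and summation by parts give
\begin{equation}\label{eq:gain}
\sum_{t=1}^n\ell_t(d_t)\ge\sum_{t=t_0}^{t_1-1}\ell_t(x)-\frac3{L^5}\sum_{t\in\mathcal W}D_t-\frac C{\sqrt n}\max_{j\le n}\Big|\sum_{t\le j}\ell_t'(0)\Big|-\frac Cn\sum_{t=1}^nD_t.
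\end{equation}
The last two terms do not depend on $t_0$. They have mean $O(1)$, by \eqref{eq:reg} and Doob's inequality. All of this also holds with $0$ in place of $x$.

\emph{All blocks.} Fix a large $n$, restrict $(\mu,\phi)$ to $\Theta_n$, and divide time into blocks of length $n$. Call a block irregular if it is the first, is incomplete, or contains a jump of $\tilde h$. There are $o(T)$ irregular blocks. In each, require $|d_t|\le n^{-1/2}$ throughout and $|z|\le W$ at the end. By compactness and positivity of the transition densities, this has conditional probability at least some $c_n>0$. These blocks cost $e^{-o(T)}$ in prior mass and contribute $o_P(T)$ to the log-likelihood.

Using $\mathcal T(\lfloor n/2\rfloor,0)$ in every regular block gives
\[
\Pi\big(\max_t|d_t|\le3L^{-5}\big)\ge\exp\{-(p+2\delta)TL/n-o(T)\}.
\]
Since $n$ is arbitrarily large, $\Pi$ supports $h^0$.

Now take $n$ as in \eqref{eq:fav}. Call $t_0$ favorable if $\sum_{t_0\le t<t_1}\ell_t(x)\ge qL$ and $\sum_{\mathcal W}D_t\le2L^3$. By independence and Markov's inequality, this has probability at least $n^{-1+\omega}/2$. There are $cn/L^2$ candidates with disjoint windows, so a block contains a favorable time with probability tending to one as $n\to\infty$.

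In each regular block, use $\mathcal T(t_0,x)$ at a favorable time if there is one, and $\mathcal T(\lfloor n/2\rfloor,0)$ otherwise. By \eqref{eq:gain}, the block log-likelihoods are bounded below by i.i.d.\ integrable variables with mean at least $(q-o(1))L$. On these paths, replacing $d_t$ by $h_t-h_t^0$ changes the total by at most $2e_T\sum_tD_t=o_P(T)$. Choose $2\delta<q-p$ and then fix $n$ large. The law of large numbers gives $c_1>0$ such that
\begin{equation}\label{eq:Z}
\PP\Big(\EP\exp\Big\{\sum_t\ell_t(h_t-h_t^0)\Big\}\ge e^{c_1T}\Big)\to1.
\end{equation}

\emph{Paths near the truth.} If $\mathcal L(h,h^0+x_0)\le\delta_1^4<1$, then $|h_t-h_t^0-x_0|\le\delta_1$ at all but $\delta_1^2T$ times. Put $Y_t:=\sup_u\ell_t(u)-\ell_t(x_0)$, which is nonnegative and integrable. For all such $h$,
\[
\sum_t\ell_t(h_t-h_t^0)\le\sum_t\Big[\ell_t(x_0)+\delta_1D_t(|x_0|+1)+\delta_1+Y_t\one\{Y_t>1/\delta_1\}\Big].
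\]
For small $\delta_1$, the right side is at most $c_1T/2$ with probability tending to one. Comparison with \eqref{eq:Z} proves inconsistency.
\end{proof}

For the likelihood \eqref{eq:lr}, $D_t(A)\le C_A(1+\epsilon_t^2)$ and $\sup_u\ell_t(u)=(\epsilon_t^2-1-\log\epsilon_t^2)/2$. Our assumptions on the errors therefore give \eqref{eq:reg}. It remains to verify \eqref{eq:fav}.

In case (i), $\PP(j\le\epsilon^2<j+1)\ge j^{-2}e^{-j/(2s^2)}$ for infinitely many integers $j$, since otherwise the exponential moment would be finite. Choose $p<q<q_1<s^2$ and $x$ with $(1-e^{-x})q_1>q$. Take $n=\lfloor e^{j/(2q_1)}\rfloor$ and $m=1$. For large $j$, the event $\{j\le\epsilon_1^2<j+1\}$ implies $\ell_1(x)\ge qL$ and $D_1=O(L)$. Its probability is at least $n^{-q_1/s^2-o(1)}$, as required.

In case (ii), monotone convergence and continuity give $B<\infty$ and $\gamma\in(0,2/3)$ with $F(\gamma):=\E[e^{\gamma\ell_1(x)};\epsilon_1^2\le B]>1$. Since $\log F$ is convex and $F(0)\le1$, the mean $\bar\ell=(\log F)'(\gamma)$ of $\ell_1(x)$ under the corresponding tilted law is positive. Choose $3/2<q<q_1<1/\gamma$ and $m=\lceil(q+q_1)L/(2\bar\ell)\rceil$. Under the tilted law, $\sum_{t\le m}\ell_t(x)\in[qL,q_1L]$ with probability tending to one, and $\sum_{t\le m}D_t=O(L)$. Undoing the tilt, the probability in \eqref{eq:fav} is at least $F(\gamma)^mn^{-\gamma q_1}/2\ge n^{-\gamma q_1}/2$, as required.

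Finally, dominated convergence gives, as $x\uparrow0$,
\[
\E R_1(x)^\gamma=1+\frac\gamma8\big\{\gamma(\E\epsilon^4-1)-2\big\}x^2+o(x^2).
\]
For $\gamma=2/3$, the coefficient of $x^2$ is positive exactly when $\E\epsilon^4>4$.\qed

\subsection{Theorem 2}\label{app:upper}
Put $Q:=\sum_t\rho(d_t)$. We will find $c_*>0$ such that
\begin{equation}\label{eq:goal}
\EP\Big[e^{c_*Q}\prod_tR_t(d_t)\Big]\le e^{o_P(T)}.
\end{equation}
This suffices. Indeed, $\ell_t'\ge-1/2$ gives $R_t(h_t-h_t^0)\le e^{e_T}R_t(d_t)$, and $|Q-T\mathcal L(h,h^0)|\le4e_TT$. The support condition and the law of large numbers give $\EP\prod_tR_t(h_t-h_t^0)\ge e^{-o_P(T)}$. Hence the posterior mass of $\{\mathcal L(h,h^0)>\delta\}$ is at most $e^{-c_*\delta T+o_P(T)}$.

The proof of \eqref{eq:goal} uses two lemmas on the prior and one on the errors. Fix $\beta:=1/8$ and define
\[
G(x):=\tfrac12\log\big\{\beta e^{(1-\beta)x}+(1-\beta)e^{-\beta x}\big\}.
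\]
For Gaussian errors, $\E R_1(x)^{1-\beta}=e^{-G(x)}$. Since $G''>0$ and $G(0)=G'(0)=0$, we have $G(x)\ge c\min(x^2,|x|)$.

\paragraph{A partition determined by the scales.}
Let $\Lambda\ge1$ and label a segment $1,\ldots,N$. Put $t_1:=1$, and let $t_{i+1}$ be the first $t\in(t_i,N]$ such that
\[
(t-t_i)\sum_{t_i<j\le t}\sigma_j^2\ge\Lambda.
\]
If there is none, put $t_{i+1}:=N+1$ and $m:=i$, and stop. Let $I_i:=[t_i,t_{i+1})$ have length $n_i$. By a fixed rule, choose a dyadic interval $J_i\subset I_i$, that is, a set of the form $(l2^j,(l+1)2^j]$, with $|J_i|>n_i/4$.

Put $k_1:=0$ and $k_i:=\lceil\log_2(2n_i/n_{i-1})\rceil_+$, so that $k_i\le n_i$. The numbers $\log_2(2n_i/n_{i-1})$ have sum at least $m-1-\log_2N$, and their positive parts have sum at most $\sum_ik_i$. Consequently,
\begin{equation}\label{eq:count}
m+\sum_{i=2}^m\big|\log_2(n_i/n_{i-1})\big|\le C\sum_ik_i+C\log(2N).
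\end{equation}
Define
\[
X_i:=\sqrt{n_i/\Lambda}\,|d_{t_i}|,\qquad O_i:=\sqrt{n_i/\Lambda}\,\max_{t\in I_i}|d_t-d_{t_i}|,
\]
\[
x_i:=\mathrm{sign}(d_{t_i})\sqrt\Lambda\,\min\big\{1,\,n_i^{-1/2}(X_i-O_i)_+\big\}.
\]
Set $\xi_t:=x_i$ on $J_i$, and $\xi_t:=0$ at all other times. Then $\xi_t$ lies between $0$ and $d_t$, and $|\xi_t|\le\sqrt\Lambda$. Summing over all segments, let $\Gamma:=\sum_tG(\xi_t)$ and $k:=\sum k_i$. Below, $\Gamma$ measures the power of a test against the path, and $k$ measures the complexity of that test.

\begin{lemma}\label{lem:partition}
For each $K\ge1$ there are $\Lambda\ge1$, $\alpha\in(0,1]$ and $\delta_0>0$ such that every global-local prior satisfies
\[
\EP\exp\{\delta_0Q-\alpha(\Gamma-Kk)\}\le e^{o(T)}.
\]
\end{lemma}
\begin{proof}
Condition on all the scales and on the path up to the first time of a segment. By \eqref{eq:seg}, it suffices to bound the contribution of that segment by $(2N)^C$. In this proof $Q$, $\Gamma$ and $k$ refer to that segment, and $\Gamma_i:=|J_i|G(x_i)$.

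By minimality of $t_{i+1}$, the increments at times strictly between $t_i$ and $t_{i+1}$ have total variance at most $2\Lambda/n_i$. Thus $O_i$ is independent of the path up to $t_i$, and the Gaussian maximal inequality gives $\Pi(O_i>x)\le2e^{-x^2/4}$. For $t\in I_i$ we have $\rho(d_t)\le2\rho(x_i)+8\Lambda O_i^2/n_i$, so
\begin{equation}\label{eq:Q}
Q\le C\Gamma+8\Lambda\sum_iO_i^2.
\end{equation}

Suppose that $k_i\ge1$. Given the path up to $t_{i-1}$, $X_i$ is the absolute value of a Gaussian variable with variance at least $n_i/n_{i-1}\ge2^{k_i-2}$. A centered interval has the greatest Gaussian probability when the mean is zero. Hence the conditional probability of $\{X_i-O_i<\sqrt{k_i}\}$ is at most
\[
\Pi\big(2^{k_i/2-1}|N_0|<O_i+\sqrt{k_i}\big),
\]
where $N_0$ is standard normal and independent of $O_i$. This is at most $C\sqrt{k_i}\,2^{-k_i/2}$. It is also bounded away from one for each fixed $k_i$, because $\Pi(O_i\le3)>1/2$. It is therefore at most $e^{-c_0k_i}$ for an absolute constant $c_0\in(0,1]$.

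On the complementary event, $k_i\le n_i$ gives $|x_i|\ge\sqrt{\Lambda k_i/n_i}$, and so $\Gamma_i\ge c\sqrt\Lambda\,k_i$. Put $\alpha:=c_0/(12K)$. Since $k_i$ is a positive integer, a sufficiently large $\Lambda$ ensures that
\[
\EP\big[e^{-3\alpha\Gamma_i/2}\mid\text{path up to }t_{i-1}\big]\le e^{-c_0k_i}+e^{-c\alpha\sqrt\Lambda k_i}\le e^{-c_0k_i/2}.
\]
When $k_i=0$ we simply use $\Gamma_i\ge0$. As $\Gamma_{i-2}$ is determined before time $t_{i-1}$, this bound can be iterated over even $i$, and separately over odd $i$.

For small $\delta_0$, \eqref{eq:Q} gives $\delta_0Q-\alpha\Gamma\le8\delta_0\Lambda\sum_iO_i^2-\alpha\Gamma/2$. Apply H\"older's inequality with three factors: the independent $O_i$, the even $\Gamma_i$ and the odd $\Gamma_i$. Since $\EP e^{uO_i^2}\le e^{Cu}$ for $0\le u\le1/8$,
\[
\EP e^{\delta_0Q-\alpha(\Gamma-Kk)}\le\exp\{C\delta_0\Lambda m-c_0k/6+c_0k/12\}.
\]
By \eqref{eq:count}, this is at most $(2N)^C$ once $\delta_0$ is small enough.
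\end{proof}

\paragraph{The time between excursions.}
For $B\subset\{1,\ldots,T\}$ and $t\in B$, let $g_B(t)$ be the distance from $t$ to the preceding element of $B$ in its segment. If there is none, use the distance to the time just before the segment. Let $\mathcal B:=\{t:|d_t|>1/4\}$.

\begin{lemma}\label{lem:return}
Let $c_*>0$ and $0<\kappa<p-1$. If $u>0$ is small enough in terms of $(c_*,\kappa,p)$, then
\[
\EP\Big[e^{-c_*Q}\sum_{B\subset\mathcal B}\prod_{t\in B}u\,g_B(t)^\kappa\Big]\le e^{o(T)}.
\]
\end{lemma}
\begin{proof}
Write $Q_{j,t}:=\sum_{j<i\le t}\rho(d_i)$. We construct a filtration $\mathcal F_t$ and an adapted process $\Psi_t\ge1$, with $\Psi_0=1$ and $\EP[\Psi_t\mid\mathcal F_j]\le C_1\Psi_j$ for $t\ge j$, such that
\begin{equation}\label{eq:return}
\sum_{t>j}(t-j)^\kappa\,\EP\big[\Psi_t\one\{t\in\mathcal B\}e^{-c_*Q_{j,t}}\mid\mathcal F_j\big]\le C_1\Psi_j\quad\text{on }\{j\in\mathcal B\}.
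\end{equation}
Here $t$ ranges over the segment of $j$. Given \eqref{eq:return}, take $uC_1\le1/2$ and sum successively over the elements of $B$ in a segment. The first element contributes at most $N^{1+\kappa}$, and each later element contributes at most $1/2$. The conditional mean of the segment's factor, multiplied by $\Psi$ at its end, is then at most $C_1(1+2N^{1+\kappa})$ times $\Psi$ just before its start. The lemma follows from \eqref{eq:seg}. In proving \eqref{eq:return} we relabel $j$ as $0$, so that $\Psi_0$ and $\sigma_0$ now denote the values at time $j$.

\emph{Arbitrary scales, $p=3/2$.} Let $\mathcal F_t$ be generated by all the scales and the path up to $t$, and let $\Psi\equiv1$. Given $\mathcal F_0$, each $d_t$ is Gaussian, possibly degenerate, with mean of absolute value above $1/4$. Whatever its variance, its density on $[-1/8,1/8]$ is at most $2$. By convexity,
\[
\EP[e^{-c_*Q_{0,n}}\mid\mathcal F_0]\le\frac1n\sum_{t=1}^n\EP[e^{-c_*n\rho(d_t)}\mid\mathcal F_0]\le Cn^{-1/2}.
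\]
Each visit to $\mathcal B$ adds at least $1/16$ to $Q$, so $\sum_{t>n}\one\{t\in\mathcal B\}e^{-c_*Q_{0,t}}\le Ce^{-c_*Q_{0,n}}$. The times $n<t\le2n$ thus contribute at most $Cn^{\kappa-1/2}$ to \eqref{eq:return}. This is summable over $n=1,2,4,\ldots$, and $t=1$ contributes at most one.

\emph{Capped priors.} Let $\mathcal F_t$ be generated by $(\mu,\phi)$ and by $(v,h)$ up to $t$. With $\tau=e^{\mu/2}$,
\[
\sigma_t=\tau^{1-\phi}\sigma_{t-1}^\phi\zeta_t,
\]
where the $\zeta_t$ are i.i.d.\ half-Cauchy and $\EP\zeta^r=\sec(\pi r/2)$ for $0\le r<1$. Hence $\EP[\sigma_t^r\mid\mathcal F_0]\le C_r\max(\tau,\sigma_0)^r$. Fix a small $\delta>0$, put $\nu:=1-\delta>\bar\phi$, and define
\[
\Psi_t:=\max\{1,\sigma_t/\max(1,\tau)\}^\nu.
\]
Then $\EP[\Psi_t^r\mid\mathcal F_0]\le C_r\Psi_0^r$ for $1\le r<1/\nu$. Call an event \emph{negligible} if its conditional probability is smaller than every power of $n$, uniformly in the initial state and in $(\mu,\phi)$. By H\"older's inequality, such events can be ignored in expectations weighted by $\Psi_n/\Psi_0$.

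Let $\mathcal E:=\{n\in\mathcal B,\ Q_{0,n}\le n^\delta\}$. Since $\kappa<p-1$, it suffices to show that
\begin{equation}\label{eq:E}
\EP[\Psi_n\one_{\mathcal E}\mid\mathcal F_0]\le C\Psi_0\,n^{-p+O(\delta)}.
\end{equation}
Put $m:=\lceil65n^\delta\rceil$. On $\mathcal E$, any $m$ consecutive times in $[1,n]$ include one with $|d_t|\le1/8$. Since $0,n\in\mathcal B$, there is an increment of size at least $1/(8m)$ among the first $m$ times, and another among the last $m$. By Gaussian tails, outside a negligible event,
\begin{equation}\label{eq:two}
\sigma_i\ge n^{-2\delta}\ \text{ and }\ \sigma_j\ge n^{-2\delta}\quad\text{for some }1\le i\le m\text{ and }n-m<j\le n.
\end{equation}
Set $\tau_*:=n^{-3/2+8\delta}$.

Suppose first that $\tau\le\tau_*$. Given scales that satisfy \eqref{eq:two}, each $d_t$ with $t>n/2$ has density at most $n^{2\delta}$. On $\mathcal E$, at least $n/4$ of these satisfy $|d_t|\le2n^{(\delta-1)/2}$. By Markov's inequality, $\mathcal E$ has conditional probability at most $Cn^{-1/2+3\delta}$. Next,
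\[
\Psi_n\one\{\sigma_i,\sigma_j\ge n^{-2\delta}\}\le n^{4\delta}\sigma_i^\nu(\sigma_j^\nu+\sigma_n^\nu).
\]
For large $n$ we have $\nu(1+\phi^{j-i})\le(1+\nu)/2<1$. Put $\chi:=\nu(\phi^i+\phi^j)\le\bar\phi$. Expanding the recursion as a product of powers of the $\zeta_t$ gives
\[
\EP[\sigma_i^\nu\sigma_j^\nu\mid\mathcal F_0]\le C\tau^{2\nu-\chi}\sigma_0^\chi\le C\tau_*^{2\nu-\bar\phi}\Psi_0,
\]
including when $j=n$. Summing over the $m^2$ pairs proves \eqref{eq:E}, because $1/2+3(2-\bar\phi)/2=p$.

Suppose now that $\tau>\tau_*$. We show that $\mathcal E$ is negligible. By a union bound, we may fix $i$ in \eqref{eq:two}. Then $\sigma_t\ge\tau_*w_t$ for $t\ge i$, where $w_i:=1$ and $w_t:=w_{t-1}^\phi\zeta_t$. In $(n/2,n]$, take $\lfloor n^{3\delta}\rfloor$ consecutive pairs of cells, each cell of length $l:=\lfloor n^{1-3\delta}/4\rfloor$.

The variables $\log\zeta_t$ have exponential tails. Outside a negligible event, therefore, $\max_t|\log w_t|\le n^\delta$ and $\sum|\log\zeta_t|\le Cl$ in every cell. The recursion then gives $\sum|\log w_{t-1}|\le Cl$ in every cell, so $w_{t-1}\ge c$ at half of its times or more. Whenever $w_{t-1}\ge c$, the conditional probability of $w_t\ge n^{1-5\delta}$ is at least $cn^{-1+5\delta}$. The probability that $l/2$ such trials occur in a cell and all fail is at most $e^{-cn^{2\delta}}$. Thus, outside a negligible event, every cell contains a scale $\sigma_t\ge n^{-1/2+3\delta}$.

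Condition on such scales and on the path before a pair of cells. Each $d_t$ in the second cell has density at most $n^{1/2-3\delta}$. For that cell to add at most $1$ to $Q$, half of its times must satisfy $|d_t|\le\sqrt{2/l}$. This has probability $O(n^{-3\delta/2})\le1/2$. Hence $Q_{0,n}$ stochastically dominates a $\mathrm{Binomial}(\lfloor n^{3\delta}\rfloor,1/2)$ variable, and $\mathcal E$ is negligible.
\end{proof}

\paragraph{A single observation.}
Fix $\gamma\in(1/p,1/s^2)$, so that $\beta<\gamma<1$. For a cutoff $H>1$, define
\[
U_t:=\sup_xR_t(x)=\frac{e^{(\epsilon_t^2-1)/2}}{|\epsilon_t|},\qquad V_t:=U_t\one\{U_t>H\},
\]
\[
R_t^\circ(d):=R_t(d)\one\{|d|\le1/4\text{ or }U_t\le H\}.
\]
The function $\ell_t$ is concave and vanishes at $0$. If $x=\theta d$ with $\theta\in[0,1]$, then $\ell_t(x)\ge\theta\ell_t(d)$, and hence
\begin{equation}\label{eq:concave}
R_t(d)^rR_t(x)^{-\beta}\le U_t^r\quad\text{for all }r\ge\beta.
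\end{equation}

\begin{lemma}\label{lem:site}
Given $\Lambda\ge1$ and $u>0$, there are $H$ and $\delta_*$ such that the following holds for all error laws in Theorem~\ref{th:upper}. For every $d$, and every $x$ between $0$ and $d$ with $|x|\le\sqrt\Lambda$,
\[
\E R_1(x)^{2\beta}\le1,\qquad\E[R_1^\circ(d)R_1(x)^{-\beta}]\le e^{u\rho(d)-G(x)},\qquad\E V_1^\gamma\le ue^{-G(x)}.
\]
\end{lemma}
\begin{proof}
The density and moment bounds give $\E U_1^{1/s^2}\le C$. Since $\gamma<1/s^2$, the third inequality holds for large $H$. Fix such an $H$ and let $\delta_*\to0$. As $s^2<7/2$, we have $\E e^{\epsilon^2/7}\le C_0$, so $(1+\epsilon^4)e^{\epsilon^2/8}$ is uniformly integrable over the laws considered.

Because $\E\epsilon^2=1$, the function $x\mapsto\E R_1(x)^{2\beta}$ has value $1$ and derivative $0$ at the origin. On $|x|\le\sqrt\Lambda$, the second derivative of the integrand is jointly continuous and bounded by $C(1+\epsilon^4)e^{\epsilon^2/8}$. The function therefore differs from its Gaussian counterpart by $o(1)x^2$, uniformly. The Gaussian counterpart equals $(\frac34e^{x/4}+\frac14e^{-3x/4})^{-1/2}\le1-cx^2$ on this interval. This proves the first inequality.

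For Gaussian errors, $\E[R_1(d)R_1(x)^{-\beta}]$ is the mean of $R_1(x)^{-\beta}$ under $\epsilon\sim N(0,e^d)$. This integrand decreases in $\epsilon^2$ if $x>0$ and increases if $x<0$. The mean is thus at most its value at $d=x$, which is $e^{-G(x)}$.

For $|d|\le1/4$, apply the preceding Taylor argument to $d\mapsto\E[R_1(d)R_1(\theta d)^{-\beta}]$, uniformly in $\theta\in[0,1]$. The coefficient of $\epsilon^2$ in the exponent is again at most $1/8$, so the error relative to the Gaussian case is $o(1)d^2$. For $|d|>1/4$, the integrand $R_1^\circ(d)R_1(x)^{-\beta}$ is supported on two intervals. It is monotone on each and at most $H$, by \eqref{eq:concave}. The error is then $O(H\delta_*)$. Since $G(x)$ is bounded, the second inequality follows in both cases.
\end{proof}

\paragraph{Proof of \eqref{eq:goal}.}
Choose $\kappa>(1-\gamma)/\gamma$ and $q>1$ with $\kappa q<p-1$. This is possible because $1/\gamma<p$. Let $q'$ be the conjugate exponent of $q$. Let $K$ be the absolute constant in \eqref{eq:test} below, take $\Lambda,\alpha,\delta_0$ from Lemma~\ref{lem:partition}, and put $c_*:=\delta_0/(3q')$. With $r:=\gamma/(1-\gamma)$, so that $\kappa r>1$, choose $u\le c_*/16$ small enough that $u\sum_{j\ge1}j^{-\kappa r}\le1/2$ and Lemma~\ref{lem:return} holds with exponent $\kappa q$. Finally take $H$ and $\delta_*$ from Lemma~\ref{lem:site}.

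\emph{Step 1: a bound for all tests at once.} For an interval $J$, let $M_J:=\max_{|x|\le\sqrt\Lambda}\sum_{t\in J}\ell_t(x)\ge0$. By Lemma~\ref{lem:site}, each event $\{\sum_J\ell_t(x)>z\}$ has probability at most $e^{-2\beta z}$. These events are half-lines in $\sum_J\epsilon_t^2$, so they are nested for $x>0$ and nested for $x<0$. Hence $\PP(M_J>z)\le2e^{-2\beta z}$ and $\E e^{\beta M_J}\le3$.

In a segment, consider all sequences $(J_1,\ldots,J_m)$ that can arise from some partition, and write $|J_i|=2^{j_i}$. There are at most $2N$ choices of $J_1$. The interval $J_i$ lies within distance $4|J_{i-1}|+4|J_i|$ after the start of $J_{i-1}$. Given $J_{i-1}$ and $j_i$, it therefore has at most $8\cdot2^{|j_i-j_{i-1}|}$ possible positions. Define
\[
Y:=\sum_{(J_1,\ldots,J_m)}e^{\beta M_{J_1}}\prod_{i=2}^m\frac{e^{\beta M_{J_i}}}{200\cdot4^{|j_i-j_{i-1}|}}\ \ge1.
\]
By independence, $\E Y\le6N\sum_{m\ge1}(72/200)^{m-1}\le12N$. Each summand is at most $Y$, and $|j_i-j_{i-1}|\le2+|\log_2(n_i/n_{i-1})|$. By \eqref{eq:count}, there is an absolute constant $K\ge1$ such that, for all scales and paths simultaneously,
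\begin{equation}\label{eq:test}
\prod_tR_t(\xi_t)^\beta\le Y_1e^{Kk},\qquad Y_1:=\prod_{\text{segments}}(2N)^KY.
\end{equation}
By \eqref{eq:seg}, $\E Y_1=e^{o(T)}$. Put $\Omega:=\min\{1,e^{Kk}\prod_tR_t(\xi_t)^{-\beta}\}$, so that $Y_1\Omega\ge1$.

\emph{Step 2: extreme observations.} Let $Y_2:=\sum_B\prod_{t\in B}V_t^\gamma g_B(t)^{-\kappa r}$, where $B$ ranges over all subsets of $\{1,\ldots,T\}$. By the choice of $u$, each segment contributes a factor of at most $2$ to its mean, so $\E Y_2=e^{o(T)}$. For every $B$,
\[
\prod_{t\in B}V_t^{1-\gamma}\le Y_2^{1/r}\prod_{t\in B}g_B(t)^\kappa.
\]
Moreover, $R_t(d_t)\le R_t^\circ(d_t)+\one\{t\in\mathcal B,\,U_t>H\}V_t^{1-\gamma}R_t(d_t)^\gamma$. Expanding the product gives $\prod_tR_t(d_t)\le Y_2^{1/r}F$, where
\[
F:=\sum_{B\subset\mathcal B}\ \prod_{t\in B}g_B(t)^\kappa R_t(d_t)^\gamma\one\{U_t>H\}\prod_{t\notin B}R_t^\circ(d_t).
\]
The variables $Y_1$ and $Y_2$ depend only on the data. The left side of \eqref{eq:goal} is thus at most $Y_1Y_2^{1/r}\EP[e^{c_*Q}F\Omega]$. By Markov's inequality, it remains to show that $\E\,\EP[e^{c_*Q}F\Omega]\le e^{o(T)}$.

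\emph{Step 3: averaging.} Fix the scales and the path. Apply \eqref{eq:concave} and Lemma~\ref{lem:site} at every time, once with $x=0$ and once with $x=\xi_t$. Taking the smaller of the two bounds gives
\[
\E[F\Omega]\le e^{uQ-(\Gamma-Kk)_+}\Sigma_\kappa,\qquad\Sigma_\kappa:=\sum_{B\subset\mathcal B}\prod_{t\in B}u\,g_B(t)^\kappa.
\]
We have $u\le c_*$ and $(\Gamma-Kk)_+\ge(\alpha/q')(\Gamma-Kk)$. H\"older's inequality now yields
\[
\E\,\EP[e^{c_*Q}F\Omega]\le\Big(\EP e^{\delta_0Q-\alpha(\Gamma-Kk)}\Big)^{1/q'}\Big(\EP e^{-qc_*Q}\Sigma_\kappa^q\Big)^{1/q}.
\]
The first factor is at most $e^{o(T)}$ by Lemma~\ref{lem:partition}. For the second, Jensen's inequality with weights $u^{|B|}$ and the bound $|\mathcal B|\le16Q$ give
\[
\Sigma_\kappa^q\le(1+u)^{(q-1)|\mathcal B|}\Sigma_{\kappa q}\le e^{(q-1)c_*Q}\Sigma_{\kappa q}.
\]
The second factor is therefore at most $e^{o(T)}$ by Lemma~\ref{lem:return}.\qed

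\subsection{Theorem 3}\label{app:mixture}
The exact posterior is consistent by Theorem~\ref{th:upper} and the support statement in Theorem~\ref{th:lower}.

For \eqref{eq:quasi}, put $X_t:=\log\epsilon_t^2$. The function $x\mapsto\E\log g(X_1-x)$ is continuous and tends to $-\infty$ as $|x|\to\infty$, so it has a maximizer $x_*$. We apply Lemma~\ref{lem:block} with $h^0+x_*$ in place of $h^0$ and
\[
\ell_t(x):=r\{\log g(X_t-x_*-x)-\log g(X_t-x_*)\}.
\]
The definition of inconsistency is unchanged by this shift.

Let the components of $g$ have means $m_j$ and variances $w_j^2$. Then $(\log g)'(z)$ is a weighted average of the numbers $(m_j-z)/w_j^2$. Differentiating once more gives $|(\log g)'(z)|+|(\log g)''(z)|\le C(1+z^2)$. Since $g$ is bounded and $X_1$ has moments of all orders, \eqref{eq:reg} holds.

The same representation gives $(\log g)'(z)\ge c|z|$ for all sufficiently negative $z$. Fix $A>0$. For large $n$, on the event $X_1\in[-L-1,-L]$,
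\[
\ell_1(-A)=r\int_0^A(\log g)'(X_1-x_*+z)\,dz\ge rcAL/2,\qquad D_1=O(L^2).
\]
The density of $X_1$ is $(2\pi)^{-1/2}\exp\{z/2-e^z/2\}$, so this event has probability of order $n^{-1/2}$. Choose $A$ with $rcA/2\ge4$. Then \eqref{eq:fav} holds with $x=-A$, $m=1$, $q=4>p$ and $\omega=1/3$.\qed

\end{document}
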